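# Minimax Streaming Robust PCA with Persistent Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass recovery of the column space of a $\mu$-incoherent $n\times r$ matrix $A$ from samples $x_t=Az_t+s_t$. Here $z_t$ is Gaussian, and $s_t$ is deterministic with at most $d$ non-zeros, each of size at most $s_{\max}/\sqrt n$. A coordinate may be corrupted in every sample. For every $d<n/(2\mu^2r)$, we attain the minimax error up to a universal constant, with no initial estimate. If $d$ is a constant factor below this threshold, our algorithm stores $O(nr)$ numbers and reaches error $\epsilon$ after $O\big(r+\frac{ds_{\max}^2}{n\epsilon}\operatorname{tr}(A^\top A)^{-1}\big)$ samples. Above the threshold, no estimator has a polynomial rate. The running time is polynomial for fixed rank. A second algorithm is polynomial in all parameters when $d\le cn/(\mu^2r)$ for a small constant $c$.

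## 1 Introduction

Robust PCA seeks a low-dimensional subspace from data in which some entries are wrong. Recovery guarantees usually limit both the number of errors in each sample and the frequency of errors in each coordinate. The second limit excludes a faulty sensor or a permanently occluded pixel. It is needed for exact recovery, but we show that consistent estimation is possible without it, at the optimal rate and in one pass.

Our starting point is the theorem of Shi and Niranjan [2017] for rank one and unit eigenvalue. It gives error $\epsilon$ with $O(n)$ space and $\tilde O(n/\epsilon^2)$ samples. Its sparsity condition depends on the current error $\alpha$ of the algorithm, and includes $d<n/(100(\mu^2+3\mu n\alpha))$. Thus no corruption is allowed while $\alpha\ge 1/300$. Higher rank, and the role of the condition number there, were left open.

### 1.1 Our Contribution

We improve this theorem in four ways. The precise statements are Theorems 3.1–3.3.

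1. **Samples.** In rank one, with $d$ a constant factor below the threshold, the sample complexity drops to $O(1+ds_{\max}^2/(n\epsilon))$. This is bounded independently of the dimension, and we prove a matching lower bound.
2. **Sparsity.** We allow any $d<n/(2\mu^2r)$ from the first sample on, with arbitrary supports. The constant $1/2$ is sharp.
3. **Rank.** The results hold in every rank. The spectrum affects the error only through $\operatorname{tr}(A^\top A)^{-1}$, which also appears in the lower bound. The sparsity condition does not involve the condition number.
4. **Time.** At sparsity $cn/(\mu^2r)$, the same rate is attained with $\tilde O(nr)$ operations per sample, after one polynomial-time computation on $O(r)$ samples.

The lower bounds assume $\mu^2\ge2$. Both algorithms first learn enough rows of $A$ to decode $z_t$, and then estimate the other rows by regression on the decoded values.

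### 1.2 Related work

**PCA:** Mitliagkas et al. [2013] and Jain et al. [2016] analyze streaming PCA with memory proportional to the output. These methods estimate eigenvectors of the observed covariance, which a persistent corruption biases. Diakonikolas et al. [2023] give a streaming algorithm for the different setting in which a small fraction of whole samples are outliers.

**Robust PCA:** The batch guarantee of Netrapalli et al. [2014] allows a fraction $O(1/(\mu^2r))$ of errors in each row and column. The strongest streaming guarantee known to us is for NORST [Narayanamurthy and Vaswani, 2018, 2020]. It has nearly optimal memory and the same order of errors per sample as ours. It needs an initial estimate, a condition on the smallest outliers, and a fraction $O(1/\kappa^2)$ of errors per coordinate, where $\kappa$ is the condition number. Unlike our results, it also covers dense noise and changing subspaces. Kong et al. [2023] recover the subspace from $\tilde O(r^2)$ samples without incoherence, but with uniformly random supports.

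Xu et al. [2012] and Rahmani and Atia [2017] permit entirely corrupted columns, which they identify and set aside. Consistency under oblivious outliers is studied by d'Orsi et al. [2021], for independent symmetric noise entries. We know of no earlier consistent estimator for arbitrary deterministic supports and values that persist on some coordinates.

**Techniques:** Finding rank-deficient $(r+1)\times(r+1)$ blocks and stitching them together is the idea of Pimentel-Alarcón and Nowak [2017], who assume a subspace in general position. We also use $\ell_1$ decoding [Candès and Tao, 2005], volume sampling [Deshpande et al., 2006], iterative hard thresholding [Blumensath and Davies, 2009], geometrically decreasing thresholds [Netrapalli et al., 2014] and Assouad's method [Tsybakov, 2009]. The main new steps are the bound on undecodable samples in Theorem 3.4 and the ellipsoid iteration in Theorem 3.5.

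## 2 Problem Setup

### 2.1 Model

We observe $x_t=Az_t+s_t\in\mathbb R^n$ for $t=1,\dots,T$, where $A$ has rank $r$ and $z_t\overset{iid}{\sim}\mathcal N(0,I_r)$. After rotating $z_t$, we may write $A=U\Lambda^{1/2}$, with $U^\top U=I_r$ and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r)$. The error of an orthonormal $\hat U\in\mathbb R^{n\times r}$ is
$$\alpha(\hat U)=\|(I-\hat U\hat U^\top)U\|_F^2=\tfrac12\|\hat U\hat U^\top-UU^\top\|_F^2 .$$
For $r=1$, this is the squared sine used by Shi and Niranjan [2017].

### 2.2 Notations and Assumptions

For a matrix $X$, we write $X_i$ for its $i$-th row, viewed as a column vector. Submatrices are denoted by $X_J$ (rows $J$) and $X_{J,F}$ (rows $J$, columns $F$). The pseudoinverse is $X^+$. We make two assumptions.

1. **Low-rank part:** $\|U_i\|_2^2\le1/k$ for every $i$, where $k=n/(\mu^2r)$.
2. **Sparse part:** the $s_t$ are deterministic. Their supports $\Omega_t$ have size at most $d$, where $d\ge1$, and $\|s_t\|_\infty\le s_{\max}/\sqrt n$.

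By conditioning, random perturbations independent of $(z_t)$ are covered too. Put
$$\nu=\frac{ds_{\max}^2}{n},\qquad \mathcal V=\nu\operatorname{tr}\Lambda^{-1},\qquad\gamma=1-\frac{2d}{k}.$$
Note that $\|s_t\|_2^2\le\nu$ and $k\le n$.

The operator $\mathrm{Thresh}_q$ keeps the $q$ entries of largest magnitude. The leverage of row $i$ of a matrix $D$ is $(DD^+)_{ii}$. We write $\operatorname{orth}(G)$ for an orthonormal basis of an $r$-dimensional space containing the column space $\operatorname{col}G$. Space counts real numbers, and time counts exact arithmetic operations.

### 2.3 Algorithm

Algorithm 1 maintains a set $K$ of coordinates and a *reference* $D$, which will equal $A_K$ up to a change of basis. A sample that the reference decodes is *accepted* and enters a least-squares estimate. Every other sample enters a buffer. A full buffer is used to enlarge $K$.

Let $X=[x_1,\dots,x_T]$, and let $I$ be a set of $r$ coordinates. We call coordinate $j$ *linked* to $I$ if some set $F$ of $r+1$ buffered times satisfies
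$$\operatorname{rank}X_{I,F}=\operatorname{rank}X_{I\cup\{j\},F}=r .$$
In that case, define $b_j\in\mathbb R^r$ by $X_{\{j\},F}=b_j^\top X_{I,F}$. Let $K_I$ be the set of linked coordinates, and let $D^I$ have rows $b_j$ for $j\in K_I$.

**Algorithm 1** Decoding and regression with a growing reference

1. Set $B=\lceil4r/\gamma\rceil$, $K=\emptyset$, $G=0$, $\Sigma=0$.
2. For $t=1,\dots,T$:
   - If $K\ne\emptyset$, find $c_t\in\arg\min_c\|x_{t,K}-Dc\|_1$.
   - If $K\neq\emptyset$ and $|K^c|+\|x_{t,K}-Dc_t\|_0<k-d$, accept: add $x_tc_t^\top$ to $G$ and $c_tc_t^\top$ to $\Sigma$. Otherwise, buffer $x_t$.
   - If the buffer has $B$ samples, do the following for each $I$ with $|K_I^c|<k/2$, and then empty it.
     - If $K=\emptyset$, set $(K,D)=(K_I,D^I)$.
     - Otherwise, solve $D^I_{K\cap K_I}O=D_{K\cap K_I}$ for $O$. Append to $D$ the rows of $D^IO$ indexed by $K_I\setminus K$, and set $K\leftarrow K\cup K_I$.
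3. Let $\hat D$ be $G\Sigma^{-1}$ with its rows in $K$ replaced by $D$. Return $\hat U=\operatorname{orth}(\hat D)$.
4. Also return the coarse estimate $\hat U_0$, an orthonormal basis for $D$ padded with zero rows.

Algorithm 2 avoids the search over $I$. On the first $B$ samples, its $h$-loop refines an ellipsoid in $\mathbb R^B$ that approximately contains the uncorrupted rows. This produces a reference, and the $\tau$-loop uses it to decode later samples. The algorithm takes a bound $\Gamma\ge\max\{2,s_{\max},\lambda_1^{1/2},\lambda_r^{-1/2}\}$, which enters only the running time, through $\log\Gamma$.

**Algorithm 2** Ellipsoid refinement with hard thresholding

1. Store $X=[x_1,\dots,x_B]$, and set $Y=0\in\mathbb R^{n\times B}$.
2. For $h=0,\dots,H$:
   - Set $\zeta_h=2^{1-h}\Gamma\sqrt B$ and $\mathcal E_h=\{Y^\top c:\|c\|_2\le2/\sqrt k\}$.
   - For each $i$, find $y_i\in\mathcal E_h$ minimizing $\|X_i-y_i\|_1$ up to additive error $\sqrt B\zeta_h$.
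   - Set $a_{it}=\min\{5,(X_{it}-y_{it})^2/(13\zeta_h)^2\}$.
   - Find $w\in[0,1]^{n\times B}$ with $\Phi(w)\le2$, where
   $$\Phi(w)=\max\Big\{\max_i\sum_t(1-w_{it})a_{it},\ \max_t\frac1{65d}\sum_iw_{it}\Big\}.$$
   - Set $Y_{it}=y_{it}$ if $w_{it}\ge1/2$, and $Y_{it}=X_{it}$ otherwise.
3. Let $D=(y_{it})_{i\le n,\,t\le r}$ and $K=[n]$. While some row of $D_K$ has leverage above $4/k$, remove it from $K$. Set $G=0$.
4. For $t=B+1,\dots,T$:
   - Set $\hat s^0=0$. For $\tau=1,\dots,H$, set $\hat s^\tau=\mathrm{Thresh}_{65d}\big(x_{t,K}-D_KD_K^+(x_{t,K}-\hat s^{\tau-1})\big)$.
   - Set $c_t=D_K^+(x_{t,K}-\hat s^H)$, and add $x_tc_t^\top$ to $G$.
5. Return $\hat U=\operatorname{orth}(G)$. If an earlier step fails, return any basis.

**Remark 2.1.** *In Algorithm 1, each step takes time $(nB)^{O(r)}$ by enumeration, since some $\ell_1$ minimizer interpolates $r$ independent rows. Only $O(1/\gamma)$ buffers are ever processed. For $r=1$, a buffer costs $O(n^2B^2)$, and decoding is a weighted median, which costs $O(n)$ per sample.*

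## 3 Analysis

We state the results here and give all proofs in the appendix.

**Theorem 3.1.** *Under the assumptions of Section 2.2, let $d<k/2$ and $T>T_0:=16r/\gamma^2$. Algorithm 1 makes one pass, uses space $O(nr/\gamma)$, and satisfies*
$$\mathbb E\,\alpha(\hat U)\le\frac{\mathcal V}{T-T_0},\qquad\alpha(\hat U_0)\le\frac{2d}k\quad\text{almost surely}.$$
*If no coordinate is corrupted in more than $B/4$ of the first $B$ samples, then $\alpha(\hat U)=0$ almost surely.*

In particular, with the uncorrupted first epoch that Shi and Niranjan [2017] require, recovery is exact for every $s_{\max}$.

**Theorem 3.2.** *Under the assumptions of Section 2.2, let $d\le10^{-7}k$ and $\delta,\epsilon\in(0,1)$. Set $B=\lceil800(r+\log(4/\delta))\rceil$, let $T\ge B+r+2$, and set $H=\lceil C\log(nT\Gamma/(\delta\epsilon))\rceil$ for a large universal constant $C$. With probability at least $1-\delta$ over $z_1,\dots,z_B$, Algorithm 2 satisfies*
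$$\mathbb E[\alpha(\hat U)\mid z_1,\dots,z_B]\le\frac{2\mathcal V}{T-B-r-1}+\epsilon .$$
*It makes one pass and uses space $O(nB)$. It takes time $\operatorname{poly}(n,B,H)$ once, and then $O(nrH)$ per sample.*

For the lower bounds, fix $n,r,\mu,d,s_{\max}$ and $\Lambda$. Let $\mathcal R_T=\inf\sup\mathbb E\,\alpha$. The infimum is over all estimators, with unlimited time and memory. The supremum is over instances that satisfy Section 2.2 and have $j$-th eigenvalue in $[\lambda_j,2\lambda_j]$ for every $j$.

**Theorem 3.3.** *Let $\mu^2\ge2$.*

1. *If $d<k/2$, then $\mathcal R_T\ge\frac19\min\{\mathcal V/(40T),\,d/k\}$.*
2. *If $k/2<d\le k$, then $\mathcal R_T\ge\frac18\min\{2d/k-1,\ \nu/(2\lambda_r\log(8T))\}^2$.*

*For $r=1$, both bounds hold with the eigenvalue fixed at $\lambda_1$.*

Choose the output of Algorithm 1 that has the smaller guarantee. For $\mu^2\ge2$, $d<k/2$ and $T\ge2T_0$, we obtain, with universal constants,
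$$\mathcal R_T\asymp\frac dn\min\Big\{\frac{s_{\max}^2\operatorname{tr}\Lambda^{-1}}T,\ \mu^2r\Big\}.$$
For $k/2<d\le k$, a sufficiently small error $\epsilon$ requires $\exp(\Omega(\nu/(\lambda_r\sqrt\epsilon)))$ samples.

**Proof outline:** If the $z_t$ were known, regressing $x_t$ on $z_t$ would give error about $\mathcal V/T$, because $s_t$ does not depend on $z_t$. It therefore suffices to recover the $z_t$ in one common basis, without selecting samples according to their values. Section 3.1 does this for Algorithm 1. Sections 3.2 and 3.3 do it for Algorithm 2.

### 3.1 Convergence of the Reference Updates

A sample is rejected only if it is clean on many coordinates outside $K$. Rejected samples therefore carry the information needed to enlarge $K$.

**Theorem 3.4.** *Let $d<k/2$. Almost surely, Algorithm 1 has the following properties.*

1. *From time $B$ on, $D=A_KM$ for a single invertible $M$. Moreover, $|K^c|<k/2$ and $|K^c|\le2d$.*
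2. *Every accepted sample satisfies $Mc_t=z_t$.*
3. *The accepted times and the successive sets $K$ equal non-random sets.*
4. *At most $14r/\gamma^2$ samples are rejected, however long the stream is.*
5. *Under the last hypothesis of Theorem 3.1, $K=[n]$ from time $B$ on.*

### 3.2 Convergence of the Ellipsoid Loop

The next result is deterministic, and it allows errors of any magnitude.

**Theorem 3.5.** *Let $X=L+S\in\mathbb R^{n\times B}$. Suppose that the columns of $S$ are $d$-sparse with $d\le10^{-7}k$, that $\operatorname{col}L\subseteq\operatorname{col}U$, and that $\max_i\|L_i\|_2\le\zeta_0$. Suppose also that the rows of $L$ lie in a subspace $R$ with*
$$\|v\|_1\ge\tfrac12\sqrt B\,\|v\|_2\quad\text{for all }v\in R.\tag{1}$$
*Let $W=\{i:\|S_i\|_0>B/64\}$, so that $|W|\le64d$. Then in every round $h$, we have $\min\Phi\le1$ and $\|y_i-L_i\|_2\le13\zeta_h$ for all $i\notin W$.*

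### 3.3 Convergence of the Thresholding Loop

The reference may be wrong on $W$. Once rows of high leverage are removed, the remaining wrong rows act as additional sparse errors.

**Theorem 3.6.** *Take $d$ and $B$ as in Theorem 3.2. Let $\omega\in(0,1)$ and $H\ge C'\log(nB\Gamma/(\delta\omega))$ for a large universal constant $C'$. With probability at least $1-\delta$ over $z_1,\dots,z_B$, the matrix $M=[z_1,\dots,z_r]$ is invertible and*
$$\|Mc_t-z_t\|_2\le\omega(1+\|z_t\|_2)\quad\text{for every }t>B\text{ and every value of }z_t .$$

## 4 Conclusion and Future Work

We have determined the minimax rate and the sparsity threshold of streaming robust PCA when coordinates may be corrupted at all times. Away from the threshold, memory proportional to the output suffices. Three questions remain. (1) Algorithm 1 takes time exponential in $r$, while Algorithm 2 has a small, unoptimized sparsity constant. We do not know whether polynomial time and $O(nr)$ space are possible up to the constant $1/2$. (2) The boundary case $d=k/2$ is not covered. (3) The model has no dense noise, and the exact rank tests of Algorithm 1 rely on this.

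## 5 Appendix

### 5.1 Proof of Theorem 3.4

*Proof.* We use Lemma 5.1 and work on the probability-one event of Lemma 5.2. Both are proved below.

**Step 1: links are correct.** Suppose $j$ is linked to $I$ through $F$. The $r+1$ columns of $X_{I\cup\{j\},F}$ are dependent, and each satisfies $v_j=b_j^\top v_I$. By Lemma 5.2-(2), the columns of $A$ satisfy this relation too. Hence $A_{K_I}=D^IA_I$.

If $|K_I^c|<k/2$, then $A_{K_I}$ has rank $r$ by Lemma 5.1-(2). So $A_I$ is invertible and $D^I=A_{K_I}A_I^{-1}$. The first such $I$ defines $M=A_I^{-1}$. In every later merge, $K\cap K_I$ omits fewer than $k$ coordinates, so $A_{K\cap K_I}$ has rank $r$. The unique solution is then $O=A_IM$, and the identity $D=A_KM$ is preserved.

**Step 2: acceptance depends only on supports.** We claim that $x_t$ is accepted if and only if
$$|K^c\cup\Omega_t|<k-d.\tag{2}$$
Both conditions fail when $K=\emptyset$. Otherwise, put $v=A(z_t-Mc_t)$, so that the residual $x_{t,K}-Dc_t$ equals $(s_t+v)_K$.

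Suppose $x_t$ is accepted. Then $v$ vanishes outside the union of $K^c$, $\Omega_t$ and the support of the residual. This union has fewer than $k$ elements, so $v=0$ by Lemma 5.1-(1). Thus $Mc_t=z_t$, the residual is $s_{t,K}$, and the acceptance test reads (2).

Conversely, assume (2). Then $|K^c|+2|\Omega_t\cap K|<k$. If $v\ne0$, Lemma 5.1-(1) gives
$$\|(s_t+v)_K\|_1-\|s_{t,K}\|_1\ge\|v\|_1-\|v_{K^c}\|_1-2\|v_{\Omega_t\cap K}\|_1>0 .$$
This contradicts the optimality of $c_t$. So $v=0$, and $x_t$ is accepted.

This proves part 2. Links depend only on ranks of submatrices, which are non-random by Lemma 5.2-(1). Part 3 now follows from (2) by induction on $t$.

**Step 3: each buffer contains a useful basis.** Fix a full buffer. By Lemma 5.1-(3), some $I$ with $A_I$ invertible is uncorrupted on a set $\mathcal C$ of more than $B/2$ buffered times.

If coordinate $j$ is uncorrupted on a set $F\subseteq\mathcal C$ of size $r+1$, then $X_{I\cup\{j\},F}=A_{I\cup\{j\}}[z_t]_{t\in F}$. In that case $j$ is linked to $I$. So every unlinked coordinate is corrupted at all but at most $r$ times of $\mathcal C$. For $J\subseteq K_I^c$, double counting gives $|J|(|\mathcal C|-r)\le\sum_{t\in\mathcal C}|\Omega_t\cap J|$. Since $r/|\mathcal C|\le\gamma/2$,
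$$(1-\gamma/2)|J|\le\max_{t\in\mathcal C}|\Omega_t\cap J|.\tag{3}$$
Taking $J=K_I^c$ yields $|K_I^c|\le d/(1-\gamma/2)$. This is at most $2d$, and it is less than $k/2$ because $d=(1-\gamma)k/2$. Hence $I$ is merged, which completes part 1.

Under the hypothesis of part 5, every coordinate is clean at more than $B/4\ge r$ times of $\mathcal C$ in the first buffer. So $K_I=[n]$.

**Step 4: each later buffer makes progress.** The set $K$ is constant while a buffer fills. Each buffered time violates (2), so $|K^c\setminus\Omega_t|\ge k-2d=\gamma k$. Apply (3) to $J=K^c\cap K_I^c$, and use $|J|<k/2$:
$$|J|\le|K^c|-\gamma k+\tfrac\gamma2|J|\le|K^c|-\tfrac34\gamma k .$$
After the update, the complement of $K$ is contained in $J$. Therefore at most $2/(3\gamma)$ buffers fill after the first. Counting a final incomplete buffer, the number of rejected samples is at most $(2+\frac2{3\gamma})\frac{5r}\gamma\le14r/\gamma^2$. □

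**Lemma 5.1.** *Incoherence has the following consequences.*

1. *Every $v\in\operatorname{col}U$ satisfies $\|v\|_\infty\le\|v\|_1/k$. In particular, $v=0$ or $\|v\|_0\ge k$.*
2. *$U_{J^c}^\top U_{J^c}\succeq(1-|J|/k)I_r$ for every $J\subseteq[n]$.*
3. *Given $B$ sets of size at most $d$, some $I$ with $U_I$ invertible is disjoint from at least $(1-d/k)B$ of them.*

*Proof.*

1. We have $\|v\|_\infty^2\le\|v\|_2^2/k\le\|v\|_\infty\|v\|_1/k$.
2. This follows from $\|U_J\|_F^2\le|J|/k$.
3. Draw an $r$-set $I$ with probability $\det(U_I)^2$. By Cauchy–Binet, these probabilities sum to one, and $\Pr(i\notin I)=\det(I_r-U_iU_i^\top)=1-\|U_i\|_2^2$. So $I$ meets each given set with probability at most $d/k$. Averaging proves the claim. □

**Lemma 5.2.** *Almost surely, every $r$ of the $z_t$ are linearly independent, and the following hold for all $J$ and $F$.*

1. *The rank of $X_{J,F}$ equals a non-random number.*
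2. *If the columns of $X_{J,F}$ are dependent, then $\operatorname{col}A_J\subseteq\operatorname{col}X_{J,F}$.*

*Proof.* A polynomial in $(z_t)$ is either identically zero or almost surely non-zero. Applying this to minors gives the independence claim and part 1.

For part 2, fix $t\in F$ and condition on the other samples. Let $V$ be the span of the other columns of $X_{J,F}$. The set $\{z:A_Jz+s_{t,J}\in V\}$ is empty or affine. It has Gaussian measure zero unless it is all of $\mathbb R^r$, in which case $\operatorname{col}A_J\subseteq V$. If the columns are dependent, one of them lies in the span of the others. A union over the finitely many triples $(J,F,t)$ finishes the proof. □

### 5.2 Proof of Theorem 3.5

*Proof.* We prove by induction on $h$ that
$$\operatorname{dist}(L_i,\mathcal E_h)\le\zeta_h\ \text{ for all }i,\qquad\operatorname{dist}(y,R)\le\zeta_h\ \text{ for all }y\in\mathcal E_h,\tag{4}$$
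where distances are Euclidean. This holds for $\mathcal E_0=\{0\}$. Assume (4), write $\zeta=\zeta_h$, and let $P_R$ be the orthogonal projection onto $R$.

**Step 1: the row fits.** Let $i\notin W$ and $v=L_i-P_Ry_i\in R$. Then
$$\|S_i\|_1+\tfrac14\sqrt B\|v\|_2\overset{\xi_1}\le\|S_i+v\|_1\overset{\xi_2}\le\|X_i-y_i\|_1+\sqrt B\zeta\overset{\xi_3}\le\|S_i\|_1+3\sqrt B\zeta .$$
For $\xi_1$, Cauchy–Schwarz bounds the $\ell_1$ norm of $v$ on the support of $S_i$ by $\sqrt B\|v\|_2/8$, and we subtract twice this from (1). Step $\xi_2$ uses the second half of (4). Step $\xi_3$ compares $y_i$ with the point of $\mathcal E_h$ nearest to $L_i$. Thus $\|v\|_2\le12\zeta$ and $\|y_i-L_i\|_2\le13\zeta$.

Define $\tilde L_i=L_i$ for $i\notin W$, and $\tilde L_i=P_Ry_i$ for $i\in W$. Every row of $\tilde L$ lies in $R$, and $\|y_i-\tilde L_i\|_2\le13\zeta$ for all $i$.

**Step 2: the weights.** Let $w^*$ be the indicator of $\operatorname{supp}S\cup(W\times[B])$. Its column sums are at most $65d$. Where $w^*_{it}=0$, we have $i\notin W$ and $X_{it}=L_{it}$. So Step 1 gives $\Phi(w^*)\le1$.

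Now let $\Phi(w)\le2$, and call an entry *flagged* if $w_{it}\ge1/2$. Each column has at most $260d$ flagged entries. In each row, the unflagged $a_{it}$ sum to at most $4$, so none of them was truncated at $5$. The updated $Y$ therefore satisfies $\|Y_i-y_i\|_2\le26\zeta$.

Put $E=Y-\tilde L$. Its rows have norm at most $39\zeta$. An unflagged entry with $w^*_{it}=0$ has $E_{it}=0$, so each column of $E$ has at most $325d$ non-zeros. Applying Cauchy–Schwarz within each column gives, for every $c\in\mathbb R^n$,
$$\|E^\top c\|_2^2\le325d\sum_{i,t}c_i^2E_{it}^2\le325d\,(39\zeta)^2\|c\|_2^2 .$$
In particular,
$$\|c\|_2\le2/\sqrt k\quad\Longrightarrow\quad\|Y^\top c-\tilde L^\top c\|_2\le78\sqrt{325d/k}\;\zeta\le\zeta/2.\tag{5}$$

**Step 3: the next ellipsoid.** Since $\tilde L^\top c\in R$, (5) gives the second half of (4) for $h+1$. For the first half, fix $i$ and set
$$c_W=0,\qquad c_{W^c}=U_{W^c}(U_{W^c}^\top U_{W^c})^{-1}U_i .$$
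By Lemma 5.1-(2), $\|c\|_2\le2/\sqrt k$. Also $U^\top c=U_i$, so $\tilde L^\top c=L^\top c=L_i$. Now (5) gives $\operatorname{dist}(L_i,\mathcal E_{h+1})\le\zeta/2$. □

### 5.3 Proof of Theorem 3.6

*Proof.* Let $Z=[z_1,\dots,z_B]$. By Lemma 5.3 below, with probability at least $1-\delta$, the row space of $Z$ satisfies (1), $\|Z\|_2\le1.1\sqrt B$, and $\|M^{-1}\|_2\le2r^{3/2}/\delta$. On this event, Theorem 3.5 applies to $L=AZ$.

Put $\tilde U=DM^{-1}\Lambda^{-1/2}$. The first $r$ columns of $L$ form $AM$, so
$$\|(\tilde U-U)_{W^c}\|_F\le\eta:=13\sqrt n\,\zeta_H\Gamma\|M^{-1}\|_2 .$$
The choice of $H$ ensures that $\eta\le1/(10\sqrt n)$ and $10\Gamma^2(2^{-H}+\eta)\le\omega$.

**Step 1: removing rows.** We have $\sigma_{\min}(\tilde U_{W^c})\ge0.8$, and $\|\tilde U_i\|_2\le1.1/\sqrt k$ for $i\notin W$. The matrices $D_K$ and $\tilde U_K$ have the same leverages. As long as $K\supseteq W^c$, each row outside $W$ has leverage at most $1.21/(0.64k)<4/k$. So no such row is ever removed.

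For the final $K$, the projection $P=D_KD_K^+$ satisfies $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le4/k$. Every $v\in\operatorname{col}\tilde U_K$ then has $\|v_{W\cap K}\|_2^2\le(256d/k)\|v\|_2^2\le\|v\|_2^2/2$. Hence $\|\tilde U_K\|_2\le\sqrt2\,\|\tilde U_{W^c}\|_2\le2$.

**Step 2: thresholding.** Write $x_{t,K}=\ell+s'+e$, where $\ell=\tilde U_K\Lambda^{1/2}z_t$, and $e$ equals $(U-\tilde U)\Lambda^{1/2}z_t$ on $W^c$ and zero elsewhere. Then $s'$ is supported in $\Omega_t\cup W$, so it is $65d$-sparse. Moreover,
$$\|s'\|_2\le\Gamma+3\Gamma\|z_t\|_2,\qquad\|e\|_2\le\eta\Gamma\|z_t\|_2 .$$
The vector thresholded at step $\tau$ is $s'+g$, where $g=-P(s'-\hat s^{\tau-1})+(I-P)e$. Let $J$ be the union of the supports of $s'$ and $\hat s^\tau$. Since $\hat s^\tau$ is a best $65d$-term approximation of $(s'+g)_J$,
$$\|\hat s^\tau-s'\|_2\le2\|g_J\|_2\le\tfrac12\|\hat s^{\tau-1}-s'\|_2+2\|e\|_2 .$$
The last inequality holds because a submatrix of $P$ with at most $130d$ rows and columns has norm at most $520d/k\le1/4$. Thus $\|\hat s^H-s'\|_2\le2^{-H}\|s'\|_2+4\|e\|_2$.

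Finally, $\tilde U_K\Lambda^{1/2}(Mc_t-z_t)=P(s'-\hat s^H+e)$. Therefore
$$\|Mc_t-z_t\|_2\le2\Gamma\big(2^{-H}\|s'\|_2+5\|e\|_2\big)\le\omega(1+\|z_t\|_2).\qquad\square$$

**Lemma 5.3.** *The following standard Gaussian estimates hold.*

1. *If $B\ge800(r+\log(4/\delta))$, then with probability at least $1-\delta/2$, the row space of $Z$ satisfies (1) and $\|Z\|_2\le1.1\sqrt B$.*
2. *A standard Gaussian $r\times r$ matrix $M$ satisfies $\|M^{-1}\|_2\le r^{3/2}/p$ with probability at least $1-p$.*

*Proof.*

1. Let $f(Z)=\sup_{\|a\|_2=1}\big(B\sqrt{2/\pi}-\|Z^\top a\|_1\big)$. Symmetrization and contraction give $\mathbb Ef\le2\sqrt{Br}\le B/10$. Since $f$ is $\sqrt B$-Lipschitz, Gaussian concentration gives $f\le0.15B$ except with probability $e^{-B/800}\le\delta/4$. Also, $\Pr(\|Z\|_2>\sqrt B+\sqrt r+x)\le e^{-x^2/2}$ [Vershynin, 2010], and we take $x=\sqrt B/20$. On both events, every unit vector $a$ has $\|Z^\top a\|_1\ge0.64B$ and $\|Z^\top a\|_2\le1.1\sqrt B$.
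2. The norm of row $j$ of $M^{-1}$ is the reciprocal of the distance from column $j$ of $M$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$, so it is below $p/r$ with probability at most $p/r$. Take a union bound over $j$. □

### 5.4 Proofs of Theorems 3.1 and 3.2

In this section, $X$, $Z$ and $S$ collect the $N$ samples that enter $G$. We use Lemma 5.4 below. We also use that $\alpha(\hat U)\le\|V-U\|_F^2$ whenever $\operatorname{col}V\subseteq\operatorname{col}\hat U$.

*Proof of Theorem 3.1.* By Theorem 3.4, the accepted times are non-random. So $Z$ is standard Gaussian, $S$ is deterministic, and $N-r-1\ge T-T_0>0$. Since $c_t=M^{-1}z_t$,
$$G\Sigma^{-1}=XZ^+M=(A+SZ^+)M .$$
Hence $\hat D=(A+S'Z^+)M$, where $S'$ is $S$ with its rows in $K$ set to zero. It follows that $\alpha(\hat U)\le\|S'Z^+\Lambda^{-1/2}\|_F^2$, and Lemma 5.4 gives the first bound. If $K=[n]$, then $S'=0$ and the error is zero.

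The space $\operatorname{col}\hat U_0$ is spanned by $U$ with its rows outside $K$ set to zero. So $\alpha(\hat U_0)\le\|U_{K^c}\|_F^2\le2d/k$.

The algorithm stores the buffer and a constant number of matrices of size at most $n\times r$. □

*Proof of Theorem 3.2.* Set $p=\epsilon/(4r)$ and $\omega=p^3\sqrt\epsilon/(8\Gamma^2r^4T)$. For large $C$, Theorem 3.6 applies with this $\omega$. Condition on values of $z_1,\dots,z_B$ in its event.

Here $N=T-B$. Let $\hat Z$ have columns $Mc_t$. Then
$$GM^\top(ZZ^\top)^{-1}\Lambda^{-1/2}-U=\underbrace{SZ^+\Lambda^{-1/2}}_{\text{Term-1}}+\underbrace{X(\hat Z-Z)^\top(ZZ^\top)^{-1}\Lambda^{-1/2}}_{\text{Term-2}} .$$

**Term-1:** By Lemma 5.4, its expected squared Frobenius norm is at most $\mathcal V/(N-r-1)$.

**Term-2:** Apply Markov's inequality to $\|Z\|_F^2$, and Lemma 5.3-(2) to the first $r$ columns of $Z$. With probability at least $1-2p$, we get $\|Z\|_F^2\le rT/p$ and $\|(ZZ^\top)^{-1}\|_2\le r^3/p^2$. On this event, $\|X\|_F\le2\Gamma\sqrt{rT/p}$ and $\|\hat Z-Z\|_F\le2\omega\sqrt{rT/p}$. So Term-2 has Frobenius norm at most $4\omega\Gamma^2r^4T/p^3=\sqrt\epsilon/2$.

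Off this event, we use $\alpha\le r$. The conditional expectation of $\alpha$ is thus at most $2\mathcal V/(N-r-1)+\epsilon/2+2pr$, as claimed.

**Resources:** Restrict $c$ to $\operatorname{col}Y$. Each row fit then minimizes a Lipschitz convex function over a ball of dimension at most $\min(n,B)$. The ellipsoid method does this in space $O(nB)$ and time $\operatorname{poly}(n,B)\log(2+\|Y\|_2/\zeta_h)$. An update replaces $\|Y\|_2$ by at most $\sqrt n(2\|Y\|_2+26\zeta_h)$, so the logarithm is $O(H\log n)$.

The function $\Phi$ is convex and $(5\sqrt B+\sqrt n)$-Lipschitz on a cube of diameter $\sqrt{nB}$, and its minimum is at most $1$. Projected subgradient descent reaches $\Phi\le2$ in $\operatorname{poly}(n,B)$ steps and space $O(nB)$. We declare failure if it does not. Finally, with $D_K^+$ stored, each thresholding step costs $O(nr)$. □

**Lemma 5.4.** *Let $Z\in\mathbb R^{r\times N}$ be standard Gaussian, with $N\ge r+2$. Let $S$ be deterministic, with columns of squared norm at most $\nu$. Then $\mathbb E\|SZ^+\Lambda^{-1/2}\|_F^2\le\mathcal V/(N-r-1)$.*

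*Proof.* By rotation invariance, $\mathbb E[Z^+\Lambda^{-1}(Z^+)^\top]=\beta I_N$ for a scalar $\beta$. The inverse Wishart mean is $\mathbb E(ZZ^\top)^{-1}=I_r/(N-r-1)$. Taking traces gives $\beta N=\operatorname{tr}\Lambda^{-1}/(N-r-1)$. The desired expectation equals $\beta\|S\|_F^2\le\beta N\nu$. □

**Remark 5.1.** *Algorithm 1 also separates the perturbations. For an accepted time $t>T_0+1$, set $\hat s_t=x_t-\hat Dc_t$, with $\hat D$ computed from the earlier samples. Then $\hat s_t-s_t=-S'Z^+z_t$. This vanishes on $K$, and Lemma 5.4 with $\Lambda=I_r$ gives $\mathbb E\|\hat s_t-s_t\|_2^2\le r\nu/(t-1-T_0)$.*

### 5.5 Proof of Theorem 3.3

*Proof.* We draw the perturbations at random, independently of $(z_t)$. An average over admissible perturbations is a lower bound on the worst case. Call a normalized indicator vector a *block vector*. Note that $2rk\le n$.

**Part 1.** Since $k>2d\ge2$, we have $d+r\lceil k\rceil\le n$. Let the columns of $U_*\in\mathbb R^{(n-d)\times r}$ be block vectors on disjoint sets of size $\lceil k\rceil$. Put $\sigma=s_{\max}/\sqrt n$ and $\theta_j^2=\beta\sigma^2/(40\lambda_jT)$. Here $\beta\le1$ is the largest value with $\sum_j\theta_j^2\le1/k$.

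For $\Theta\in\mathbb R^{d\times r}$ with entries $\Theta_{ij}=\pm\theta_j$, define
$$Q_\Theta=\begin{pmatrix}\Theta\\U_*\end{pmatrix},\qquad A_\Theta=Q_\Theta\Lambda^{1/2}.$$
Since $\|\Theta\|_F^2\le d/k<1/2$, we have $I\preceq Q_\Theta^\top Q_\Theta\preceq\frac32I$. The rows of $Q_\Theta$ have squared norm at most $1/k$. So $A_\Theta$ meets the incoherence and eigenvalue requirements.

For any $v,w\in\mathbb R^r$,
$$\|(\Theta-\Theta')v\|_2\le\|\Theta v-\Theta'w\|_2+\|\Theta'\|_2\|v-w\|_2\le\sqrt{3/2}\,\|Q_\Theta v-Q_{\Theta'}w\|_2 .$$
Minimize over $w$, sum the squares over an orthonormal basis of vectors $v$, and use $\|Q_\Theta\|_2^2\le3/2$. This shows that the error $\alpha$ between the two column spaces is at least $\frac49\|\Theta-\Theta'\|_F^2$. Given an estimate $\hat U$, let $\hat\Theta$ index the nearest of these spaces. Since $\sqrt\alpha$ is a metric,
$$\alpha(\hat U)\ge\tfrac19\|\hat\Theta-\Theta\|_F^2 .$$

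Draw the first $d$ entries of each $s_t$ independently from the density $f(s)=\sigma^{-1}\cos^2(\pi s/(2\sigma))$ on $[-\sigma,\sigma]$. Set the other entries to zero. For every shift $b$,
$$\int\big(\sqrt{f(s+b)}-\sqrt{f(s)}\big)^2ds\le b^2\int\big((\sqrt f)'\big)^2=\frac{\pi^2b^2}{4\sigma^2}.$$
Reveal all the $z_t$ to the estimator. Flipping the sign of $\Theta_{ij}$ shifts one entry of $x_t$ by $\pm2\theta_j\sqrt{\lambda_j}\,z_{tj}$. The squared Hellinger distance $\int(\sqrt{p_1}-\sqrt{p_2})^2$ is subadditive over products. Between the two joint laws, it is therefore at most $\pi^2T\theta_j^2\lambda_j/\sigma^2<1/4$. Their total variation distance is then at most $1/2$.

Under uniformly random signs, each sign is thus estimated wrongly with probability at least $1/4$. This gives
$$\mathbb E\,\alpha(\hat U)\ge\frac d9\sum_j\theta_j^2=\frac19\min\Big\{\frac{\mathcal V}{40T},\frac dk\Big\}.$$
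For $r=1$, the norm $\|Q_\Theta\|_2\ge1$ does not depend on the signs. Dividing $A_\Theta$ by it fixes the eigenvalue at $\lambda_1$ and only decreases the shifts.

**Part 2.** Let $\rho=\min\{2d/k-1,\ \nu/(2\lambda_r\log(8T))\}$, $a=\sqrt{(1+\rho)/2}$ and $b=\sqrt{(1-\rho)/2}$. Take block vectors $q_1,q_2$ on disjoint sets of size $d$. We define two models with eigenvalues $\Lambda$.

They share their first $r-1$ eigenvectors, which are block vectors on further disjoint sets of size $\lceil k\rceil$. These sets fit, because $2d+(r-1)\lceil k\rceil\le2rk$. With independent standard Gaussians $g_t$ and $g'_t$, the last eigenvectors and the perturbations are
$$u=aq_1+bq_2,\quad s_t=\sqrt{\lambda_r\rho}\,g_tq_2;\qquad u'=bq_1+aq_2,\quad s_t'=\sqrt{\lambda_r\rho}\,g_t'q_1 .$$
Both models are incoherent, since $a^2/d\le1/k$. In both, the samples are centered Gaussian, and their covariance in the basis $(q_1,q_2)$ is
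$$\lambda_r\begin{pmatrix}a^2&ab\\ab&a^2\end{pmatrix}.$$
So we can couple the models to produce identical data. The error between their subspaces is $1-4a^2b^2=\rho^2$. The errors $\alpha$ and $\alpha'$ of any estimate in the two models therefore satisfy $\alpha+\alpha'\ge\rho^2/2$.

In each model, some perturbation violates the magnitude bound with probability at most $2Te^{-\nu/(2\lambda_r\rho)}\le1/4$. Let $\mathcal A$ and $\mathcal A'$ be the events that no violation occurs in the respective models. Then $\Pr(\mathcal A\cap\mathcal A')\ge1/2$, and
$$\mathbb E[\alpha\mathbf 1_{\mathcal A}]+\mathbb E[\alpha'\mathbf 1_{\mathcal A'}]\ge\rho^2/4 .$$
By conditioning on the perturbations, each expectation is at most the worst-case risk of the estimator. Hence $\mathcal R_T\ge\rho^2/8$. □
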